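# Lemke's Theorem with a Prescribed Quadratic Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemke's theorem deduces solvability of a linear complementarity problem from feasibility, under a hypothesis on the quadratic form of the matrix alone. Gowda and Seidman showed that on each non-polyhedral closed convex cone in $\mathbb R^n$ it fails for some form. We prescribe both the cone $K$ and the form, and ask whether feasibility implies solvability for every operator with that form. For a copositive form on a closed convex cone of finite dimension at least four, this holds exactly when the form is copositive plus and $K+\mathbb Rd$ is polyhedral for every nonzero $d\in K$ at which the form vanishes. In all other such cases we construct a feasible problem without a solution. Dimension three admits a further family, which we determine. For a non-copositive form on a proper cone in $\mathbb R^n$, $n\ge3$, the exact condition is nonnegativity on the boundary of the cone.

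**Key Words:** Linear complementarity problem, copositive plus, polyhedral cone, skew-symmetric operator.

## 1 Introduction

Given a convex cone $K$ in a real Hilbert space $H$, a bounded linear operator $T$ and a vector $q$, the problem $GLCP(T,K,q)$ asks for an $x$ with
$$x\in K,\qquad Tx+q\in K^*,\qquad \langle Tx+q,x\rangle=0,$$
where $K^*=\{y:\langle y,k\rangle\ge0\text{ for all }k\in K\}$. A point satisfying the first two conditions is *feasible*.

On the orthant, feasibility is known to imply solvability for many classes of matrices; see Lemke [6], Eaves [3], Aganagić and Cottle [1], and Gowda [4]. Németh and Németh [10] study a fixed matrix on varying simplicial cones. Gowda and Seidman [5] carried Lemke's theorem to polyhedral cones and, with additional hypotheses, to thin cones. They also proved that a non-polyhedral closed convex cone in $\mathbb R^n$ always carries a feasible, unsolvable, copositive plus problem. Martínez-Legaz, Noll and Sosa [8] obtained the analogous statement for the Frank–Wolfe theorem.

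These negative results rest on Mirkil's theorem [9], and they choose the quadratic form to suit the cone. They do not tell us for which forms Lemke's theorem survives on a given cone. Call $(K,\varphi)$ a **Lemke pair** if every feasible $GLCP(T,K,q)$ with $\langle Tx,x\rangle\equiv\varphi(x)$ is solvable. Any theorem that deduces solvability from feasibility, under hypotheses on the cone and the form alone, can apply only to Lemke pairs.

We determine all Lemke pairs in which $K$ is a proper cone in $\mathbb R^n$, $n\ge3$. For copositive forms we do not need $K$ to be pointed. The main result says that, for $n\ge4$, a copositive form gives a Lemke pair exactly when it is copositive plus and the cone of feasible directions is polyhedral at each of its nonzero zeros in $K$. Most of the work lies in constructing unsolvable problems when only the skew-symmetric part of $T$ and the vector $q$ are free.

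Two consequences sharpen the characterization in [5]. First, skew-symmetric operators alone detect non-polyhedrality in every finite dimension from four on, although they never do so in dimension three. Second, on a semidefinite cone of order at least three, *every* copositive form that vanishes at a nonzero boundary point is the form of a feasible, unsolvable problem.

Sec. 2 collects the tools and Sec. 3 proves the existence results. The constructions occupy Secs. 4 and 5. The characterization and its corollaries are in Sec. 6, followed by examples and open problems.

## 2 Preliminaries

Except in Theorem 3.2 and Example 3, the space is $\mathbb R^n$. All cones are convex and contain $0$, but they need not be closed. A cone is *solid* if it has interior points, *pointed* if $\operatorname{lin}K:=K\cap(-K)=\{0\}$, and *proper* if it is closed, solid and pointed. A GLCP depends only on the compression of its data to $\operatorname{Span}K$, so assuming solidity loses nothing. We write ri for relative interior, and $(a\otimes b)x=\langle b,x\rangle a$.

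Throughout, $\varphi(x)=\langle Sx,x\rangle$ with $S$ self-adjoint. An operator $T$ *has form* $\varphi$ if $T+T^*=2S$. A *zero* of $\varphi$ is a nonzero $d\in K$ with $\varphi(d)=0$. The form is *copositive* if $\varphi\ge0$ on $K$, and *copositive plus* if in addition $Sd=0$ at every zero.

We use three known results for a closed cone $K\subset\mathbb R^n$.

**(A)** [5, Theorem 3.1] If $K$ is polyhedral and $\varphi$ is copositive plus, then $(K,\varphi)$ is a Lemke pair.

**(B)** [5, Theorem 4.1] Let $T$ have a copositive plus form. If $GLCP(T,K,q)$ is feasible and unsolvable, there is a zero $d$ with $Td\in K^*$ and $\langle q,d\rangle=0$. This remains true in Hilbert space if $\varphi$ is weakly lower semicontinuous on $K$ and $K$ is *thin*, that is, separable with $0$ outside the weak closure of its unit vectors.

**(C)** [9], [5, Theorem 7.1] If every orthogonal projection of $K$ is closed, then $K$ is polyhedral.

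We also use the following elementary facts.

**(F1)** If $\varphi$ is copositive and $d$ is a zero, then $Sd\in K^*\cap d^\perp$.

**(F2)** For $d\in K$, the cone $K+\mathbb Rd$ consists of those $x$ with $x+td\in K$ for all large $t$. Its dual is $K^*\cap d^\perp$.

**(F3)** Let $G$ be a closed cone, $g\in\operatorname{ri}G$ and $V=G^\perp$. Then $G$ contains a ball of $V^\perp$ centered at $g$, of some radius $\gamma>0$. Hence $\langle g,x\rangle\ge\gamma\operatorname{dist}(x,V)$ for $x\in G^*$. Also, each $h\in V^\perp$ satisfies $Rg+h\in G$ for all large $R$.

**(F4)** Given a basis $(b_i)$, an operator $T$ has form $\varphi$ exactly when $\langle Tb_i,b_j\rangle+\langle Tb_j,b_i\rangle=2\langle Sb_i,b_j\rangle$ for all $i,j$. For each pair $i\ne j$, one of the two entries is therefore free. In particular, for $d\ne0$ we may prescribe $Td$ or $T^*d$, provided its inner product with $d$ is $\varphi(d)$. Independently, we may prescribe the skew part of the compression of $T$ to a subspace not containing $d$.

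**(F5)** Every subspace of even codimension is the kernel of a skew operator. Every nonzero form is the form of an invertible operator. For the latter, take $S+tA$ with $A$ skew and $t$ large. In even dimension let $A$ be invertible, and in odd dimension let $\operatorname{Ker}A=\mathbb Rk$ with $\varphi(k)\ne0$.

**Lemma 2.1** *Let $\Gamma$ be a cone. Suppose every $z\in\Gamma^*$ with $\langle q,z\rangle\le0$ satisfies $\langle q,z\rangle=0$ and $-z\in\Gamma^*$. Then $q\in\Gamma$.*

*Proof:* We have $q\in\Gamma^{**}=\overline\Gamma$, and every hyperplane supporting $\overline\Gamma$ at $q$ contains $\overline\Gamma$. Thus $q\in\operatorname{ri}\overline\Gamma\subset\Gamma$. ∎

The problem $GLCP(T,C,q)$ is feasible exactly when $q\in C^*-T(C)$. We shall test this by Lemma 2.1, using
$$(C^*-T(C))^*=Y:=\{z\in\overline C:-T^*z\in C^*\}.\tag{2.1}$$

The next fact is known (see Waksman and Epelman [14]). We include a short proof.

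**Lemma 2.2** *If a closed cone $G$ is not polyhedral, then $G+\mathbb Rg$ is not closed for some nonzero $g\in G$.*

*Proof:* Suppose all these cones are closed. Given a projection $P$ with kernel $M$, choose $g\in\operatorname{ri}(G\cap M)$. The closed cone $G+\mathbb Rg$ meets $M$ in the subspace $\operatorname{Span}(G\cap M)$. By [12, Theorem 9.1], $P(G)=P(G+\mathbb Rg)$ is closed. Now (C) shows that $G$ is polyhedral. ∎

We call the points of $\overline C\setminus C$ the *missing points* of a cone $C$. They are nonzero and lie on the boundary of $\overline C$.

## 3 Existence Results

**Theorem 3.1** *Let $K\subset\mathbb R^n$ be closed and solid, and let $\varphi$ be copositive plus. Suppose that for each zero $d$ either*

*(i) $K+\mathbb Rd$ is polyhedral, or*

*(ii) $n=3$ and all missing points of $K+\mathbb Rd$ lie in $\operatorname{Ker}S$.*

*Then $(K,\varphi)$ is a Lemke pair.*

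*Proof:* Let $T$ have form $\varphi$, let $x_0$ be feasible, and put $y_0=Tx_0+q$. By (B) we may assume there is a zero $d$ with $Td\in K^*$ and $\langle q,d\rangle=0$. Since $T^*d=-Td$,
$$0\le\langle y_0,d\rangle=-\langle x_0,Td\rangle\le0.\tag{3.1}$$
Thus $x_0$ is also feasible on $D=\overline{K+\mathbb Rd}$.

The cone $D$ is polyhedral; in case (ii) it is the sum of a line and a closed planar cone. The form is copositive plus on $D$, because $S$ annihilates $d$ and all missing points. By (A), there is $x\in D$ with
$$y:=Tx+q\in K^*\cap d^\perp,\qquad\langle x,y\rangle=0.$$
From $\langle y,d\rangle=0$ we get $\langle x,Td\rangle=0$. If $x\in K+\mathbb Rd$, it follows that $x+td$ solves $GLCP(T,K,q)$ for large $t$.

Otherwise $x$ is a missing point, so $n=3$ and $Sx=0$. Choose a nonzero $g\in D^*$ orthogonal to $x$. Then $g^\perp=\operatorname{Span}\{d,x\}$, and both $y$ and $q$ are orthogonal to this plane. As $K$ is solid, $y\in\mathbb R_+g$. If $q\in\mathbb R_+g$, then $0$ is a solution. If not, $Tx=y-q=\sigma g$ with $\sigma>0$, and
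$$0\le\langle y_0,x\rangle=-\sigma\langle x_0,g\rangle\le0.$$
Hence $x_0\in g^\perp\subset\operatorname{Ker}S\cap q^\perp$, and $x_0$ itself is a solution. ∎

The second existence result needs neither copositivity nor thinness. Its proof follows a path with a covering vector, in the spirit of Lemke's method.

**Theorem 3.2** *Let $e$ be a unit vector in a real Hilbert space of dimension at least two, and put*
$$\varphi(x)=\|x\|^2-2\langle e,x\rangle^2,\qquad \Lambda=\{x:\varphi(x)\le0,\ \langle e,x\rangle\ge0\}.$$
*If $K$ is a closed pointed cone containing $\Lambda$, then $(K,\varphi)$ is a Lemke pair.*

*Proof:* The Lorentz cone $\Lambda$ is self-dual, so $K^*\subset\Lambda$. Since $K$ is pointed, $K^*$ contains two independent vectors. Their sum $c$ lies in $K^*\cap\operatorname{int}\Lambda$. The form $\varphi$ is coercive on $c^\perp$. After multiplying $c$ by a large number, we may therefore assume that $\varphi(x)+\langle c,x\rangle^2$ is coercive on the whole space.

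Let $T$ have form $\varphi$, let $x_0$ be feasible, and put $y_0=Tx_0+q$. By the Lions–Stampacchia theorem [7], the coercive problem $GLCP(T+c\otimes c,K,q-tc)$ has a unique solution $x(t)$, which is continuous in $t$. Put $h(t)=\langle c,x(t)\rangle-t$. Then $h(0)\ge0$, and any root of $h$ gives a solution of $GLCP(T,K,q)$. We may thus assume that $\eta:=h(t_0)>0$ at $t_0=\langle c,x_0\rangle$.

Write $x=x(t_0)$, $y=Tx+q+\eta c$ and $v=x-x_0$. Then $\langle c,v\rangle=\eta$ and
$$\varphi(v)+\eta^2=\langle y-y_0,x-x_0\rangle\le0.$$
So $v\in\operatorname{int}\Lambda$. Consequently $x\in\operatorname{int}K$, $y=0$, and
$$-Tv=y_0+\eta c\in\operatorname{int}\Lambda.$$

If $T^*z=0$, then $z\in\pm\Lambda$ and $\langle z,Tv\rangle=0$, so $z=0$. Being a rank-one perturbation of an invertible operator, $T$ is therefore invertible.

The connected set $-T^{-1}(\operatorname{int}\Lambda)$ contains $v$. It misses $\partial\Lambda$, since $p\in\partial\Lambda$ and $-Tp\in\operatorname{int}\Lambda$ would give $\varphi(p)<0$. Hence $-T^{-1}(\Lambda)\subset\Lambda$. The point $\bar x=x_0-T^{-1}y_0$ now lies in $K$ and satisfies $T\bar x+q=0$. ∎

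## 4 Forms That Are Not Copositive Plus

**Theorem 4.1** *Let $K\subset\mathbb R^n$ be proper, with $n\ge3$. If $\varphi$ is negative somewhere on $\partial K$, then $(K,\varphi)$ is not a Lemke pair.*

*Proof:* Points with a unique supporting hyperplane are dense in $\partial K$. So we can choose $d\in\partial K$ and $g\neq0$ with $\varphi(d)<0$ and $K^*\cap d^\perp=\mathbb R_+g$.

A closed pointed cone is the closed convex hull of its exposed rays [12, Corollary 18.7.1]. Hence there are a unit vector $a$ and an $e\in K^*$ with
$$K\cap e^\perp=\mathbb R_+a,\qquad\langle g,a\rangle>0.$$
Since $\langle e,d\rangle>0$, we can scale $e$ so that $\langle e,d\rangle=-\varphi(d)$.

Choose $k\in g^\perp\setminus\mathbb Rd$. The vectors $d,a,k$ are independent. By (F4) there is a $T_0$ with form $\varphi$ such that $T_0^*d=-e$ and $\langle T_0a,k\rangle=1$. Thus
$$\langle T_0a,d\rangle=0,\qquad T_0a\notin\mathbb Rg.\tag{4.1}$$
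Take a skew $B$ with $\langle Ba,d\rangle=1$, and for $\varepsilon>0$ set
$$T_\varepsilon=T_0+\varepsilon B,\qquad q_\varepsilon=g-\varepsilon T_\varepsilon a.$$
The point $\varepsilon a$ is feasible for $GLCP(T_\varepsilon,K,q_\varepsilon)$.

Suppose solutions $x_\varepsilon$ exist along a sequence $\varepsilon\to0$. Since $\langle q_\varepsilon,d\rangle=-\varepsilon^2$, we have $\langle T_\varepsilon x_\varepsilon,d\rangle>0$. So $x_\varepsilon\ne0$, and every limit $z$ of $x_\varepsilon/\|x_\varepsilon\|$ satisfies $\langle e,z\rangle\le0$. Therefore $x_\varepsilon/\|x_\varepsilon\|\to a$.

If a subsequence of $x_\varepsilon$ tends to $0$, divide $\varphi(x_\varepsilon)+\langle q_\varepsilon,x_\varepsilon\rangle=0$ by $\|x_\varepsilon\|$. The limit gives $\langle g,a\rangle=0$, which is false. Otherwise we may assume $1/\|x_\varepsilon\|\to\tau<\infty$. Then $T_0a+\tau g\in K^*\cap d^\perp=\mathbb R_+g$, contrary to (4.1). ∎

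**Theorem 4.2** *Let $K\subset\mathbb R^n$ be closed and solid, and let $\varphi$ be copositive but not copositive plus. There are a $T$ with form $\varphi$ and a $q$ such that $GLCP(T,K,q)$ has a feasible point in $\operatorname{int}K$ and has no solution.*

*Proof:* Put $L=\operatorname{lin}K\cap\operatorname{Ker}S$. An example for $K\cap L^\perp$ in $L^\perp$ extends to one for $K$ on setting $T=0$ on $L$. So assume $L=\{0\}$. Then no zero lies in $\operatorname{lin}K$, since for such a zero $z$, (F1) would give $\pm Sz\in K^*$ and hence $Sz=0$.

Fix a zero $d$ with $Sd\neq0$. Let
$$G=K^*\cap d^\perp,\qquad g\in\operatorname{ri}G,\qquad V=G^\perp,\qquad\rho(x)=\operatorname{dist}(x,V),$$
and let $P$ be the orthogonal projection onto $V$. Note that $d\in V$ and $Sd\in G$. By (F3), $\langle g,x\rangle\ge\gamma\rho(x)$ on $K$.

*Case 1: $\varphi(u)<0$ for some $u\in V$.* Since $\varphi(u+td)=\varphi(u)$, we may take $u\in V_0:=V\cap d^\perp$. By (F4) and (F5), choose $T$ with form $\varphi$ so that $T^*d=0$ and the compression of $T$ to $V_0$ is invertible.

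Then $PTd=2PSd=0$, the range of $PT$ is $V_0$, and $PT$ is bijective on $V_0$. With $E=d^\perp\cap\operatorname{Ker}PT$, it follows that
$$\operatorname{Ker}PT=E\oplus\mathbb Rd,\qquad\mathbb R^n=V\oplus E.$$
In particular, $\|p\|\le c\rho(p)$ on $E$ for some constant $c$. Set $q=Rg-Tu$.

Take $a\in\operatorname{int}K$ and let $p_0$ be its component in $E$. Then
$$u+p_0\in a+V\subset\operatorname{int}G^*=\operatorname{int}K+\mathbb Rd.$$
So some $x_0=u+p_0+t_0d$ lies in $\operatorname{int}K$. As $T(x_0-u)\in V^\perp$, (F3) shows that $x_0$ is feasible for all large $R$.

Let $x$ be a solution and put $y=Rg+T(x-u)$. Since $\langle y,d\rangle=0$, we have $y\in G$. Hence $\langle y,u\rangle=0$, and $x=u+p+td$ with $p\in E$ and $t\in\mathbb R$. Using $\langle Su,d\rangle=0$, we obtain
$$\begin{aligned}0=\langle y,x-u\rangle&=R\langle g,x\rangle+\varphi(x)-\varphi(u)-2\langle Su,p\rangle\\&\ge(R\gamma-2c\|Su\|)\rho(x)-\varphi(u).\end{aligned}$$
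This is impossible for large $R$.

*Case 2: $\varphi\ge0$ on $V$.* Now $Z=\{z\in K\cap V:\varphi(z)=0\}$ is a closed pointed convex cone containing $d$. So it has an exposed ray $\mathbb R_+a$ with $w:=Sa\ne0$. We have $w\in K^*$ by (F1), and $w\perp V$ because $a$ minimizes $\varphi$ on $V$.

Choose $e,p\in V$ such that $e$ is positive on $Z\setminus\{0\}$ with $\langle e,a\rangle=1$, and $p$ is nonnegative on $Z$ and vanishes there exactly on $\mathbb R_+a$. Since $w$ is positive on $\operatorname{int}K$, there are $\delta>0$ and $x_0\in\operatorname{int}K$ with
$$\langle2w-\delta g,x_0\rangle=1.$$
The base $\{z\in Z:\langle e,z\rangle=1\}$ is compact. We can therefore fix $\sigma$ so large that
$$z\in Z,\quad\langle e,z\rangle=1,\quad\sigma\langle p,z\rangle\le1\quad\Longrightarrow\quad2\|S\|\,\|z-a\|<\delta\gamma.\tag{4.2}$$
Put $v=e-\sigma p$, and choose $T$ with form $\varphi$ such that
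$$Ta=\delta g,\qquad PTx_0=v.$$
This is allowed by (F4). Indeed $x_0\notin V$, and the only entry prescribed twice is $\langle Tx_0,a\rangle$, which equals $1$ under both prescriptions. Set $q=Rg-v$. By (F3), $x_0$ is feasible for all large $R$.

Suppose solutions $x=x_R$ exist along a sequence $R\to\infty$, and put $y=Tx+q$. The inequality $\langle y,a\rangle\ge0$ reads $\langle2w-\delta g,x\rangle\ge1$. Thus $\rho(x)$ is bounded away from zero. Complementarity reads
$$\varphi(x)+R\langle g,x\rangle=\langle v,x\rangle.$$
It follows that $\langle v,x\rangle>0$, $\|x\|\to\infty$, $\rho(x)/\|x\|\to0$ and $\varphi(x)/\|x\|^2\to0$. Along a subsequence, $x/\|x\|\to z\in Z$ with $\langle v,z\rangle\ge0$.

Let $t=\max\{\langle e,x\rangle,\langle v,x\rangle\}>0$ and $x'=x-ta$. Then $\langle v,x'\rangle\le0$. Since $\varphi(Px')\ge0$, we also have $\varphi(x')\ge-2\|S\|\|x'\|\rho(x)$. Hence
$$\begin{aligned}0\ge-t\langle y,a\rangle=\langle y,x'\rangle&=\varphi(x')+(t\delta+R)\langle g,x\rangle-\langle v,x'\rangle\\&\ge\bigl(t\delta\gamma-2\|S\|\|x'\|\bigr)\rho(x).\end{aligned}$$
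Therefore $2\|S\|\,\|x/t-a\|\ge\delta\gamma$. But $\langle v,z\rangle\le\langle e,z\rangle$, so $x/t\to z/\langle e,z\rangle$. This limit satisfies the hypotheses of (4.2), a contradiction. ∎

## 5 Zeros at Which the Cone Is Not Polyhedral

We first construct problems on a non-closed cone. Since the form need not be positive semidefinite, uniqueness of solutions is not automatic, and the skew part must be used to exclude unwanted ones.

**Theorem 5.1** *Let $C\subset\mathbb R^m$ be a solid cone that is not closed, and let $\varphi$ be copositive on $C$. Suppose that $m\ge3$, or that some missing point lies outside $\operatorname{Ker}S$. Then $GLCP(T,C,q)$ is feasible and unsolvable for some $T$ with form $\varphi$ and some $q$.*

*Proof:* If $\varphi$ is not copositive plus on $\overline C$, apply Theorem 4.2 to $\overline C$. The interior feasible point belongs to $C$, and a solution on $C$ would be a solution on $\overline C$. So assume that $\varphi$ is copositive plus on $\overline C$.

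*Case 1: some missing point $u$ has $Su\ne0$.* Then $\varphi(u)>0$. Put $G=C^*\cap u^\perp$. We claim there is a skew $A$ such that
$$z\ne0,\quad Az\in G\quad\Longrightarrow\quad\varphi(z)>0.\tag{5.1}$$
Choose $a\in\operatorname{int}C$ with $\varphi(a)>0$. If $m$ is odd, take $\operatorname{Ker}A=\mathbb Ra$. A vector $Az\in G$ is orthogonal to the interior point $a$, so it vanishes. This gives (5.1).

If $m$ is even, let $E$ be the plane $\operatorname{Span}\{a,u\}$. Take $A=A_1+\varepsilon J$, where $A_1$ and $J$ are skew with kernels $E$ and $E^\perp$ respectively. Suppose unit vectors $z_\varepsilon$ satisfy $Az_\varepsilon\in G$ as $\varepsilon\downarrow0$. Since $\langle Az_\varepsilon,a\rangle=O(\varepsilon)$ and $a$ is interior, $Az_\varepsilon\to0$. So every limit $z$ of $z_\varepsilon$ lies in $E$. Also, $\langle Az_\varepsilon,u\rangle=0$ gives $\langle Jz,u\rangle=0$, whence $z\in\mathbb Ru$. Thus (5.1) holds for small $\varepsilon$.

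Now set $T=S+RA$ and $q=-Tu$. Suppose there are solutions $x\in C$ along a sequence $R\to\infty$. For $z=x-u\ne0$ we have
$$Tz\in C^*,\qquad\varphi(z)=-\langle Tz,u\rangle\le0.$$
The two bounds
$$\varphi(z)\ge-\|S\|\|z\|^2,\qquad\varphi(z)=\varphi(x)-\varphi(u)-2\langle Su,z\rangle\ge-\varphi(u)-2\|Su\|\|z\|$$
give $0\le\langle Tz,u\rangle\le c\|z\|$, with $c$ independent of $R$. Dividing $Tz$ by $R\|z\|$, we find that a limit $\zeta$ of $z/\|z\|$ satisfies $A\zeta\in G$ and $\varphi(\zeta)\le0$. This contradicts (5.1).

For feasibility, let $z$ be a unit vector of the cone $Y$ in (2.1) with $\langle q,z\rangle\le0$. Then $\varphi(z)\le0$. Also $\langle q,z\rangle=\langle u,-T^*z\rangle\ge0$, so $RAz-Sz\in G$. By (5.1) and compactness, no such $z$ exists for large $R$. Lemma 2.1 applies.

*Case 2: all missing points lie in $\operatorname{Ker}S$, and $m\ge3$.* Fix a missing point $u$. The cone $G=C^*\cap u^\perp$ is closed, pointed and nonzero. Let $g\in\operatorname{ri}G$ and $V=G^\perp$, and let $P$ be the orthogonal projection onto $V$. We shall take
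$$T=S+A,\qquad q=\theta g-Au,$$
with $A$ skew and $\theta\in\{0,1\}$.

If $x\in C$ is a solution and $y=Tx+q$, then
$$0=\langle y,x\rangle=\theta\langle g,x\rangle+\varphi(x)+\langle y,u\rangle.$$
All three terms are nonnegative. Hence $Sx=0$ and
$$\theta\langle g,x\rangle=0,\qquad\theta g+A(x-u)\in G.\tag{5.2}$$
Next let $z\in Y$ satisfy $\langle q,z\rangle\le0$. Then $\varphi(z)=0$, so $Sz=0$ and $Az\in C^*$. Since $\langle q,z\rangle=\theta\langle g,z\rangle+\langle u,Az\rangle$, we get $\langle q,z\rangle=0$ and
$$\theta\langle g,z\rangle=0,\qquad Az\in G.\tag{5.3}$$

By Lemma 2.1, it suffices to arrange that no $x\in C$ satisfies (5.2), and that every $z\in\overline C$ satisfying (5.3) has $-z\in Y$. When $\theta=1$, (F3) shows that both $x-u$ and $z$ belong to $\operatorname{Ker}(PA|_V)$. There are three possibilities.

*(a) $\dim V$ is even.* Take $\theta=1$ and make $PA|_V$ invertible. Then $x=u\notin C$ and $z=0$.

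*(b) $\dim V$ is odd and $\dim G\ge2$.* Choose $b\in\operatorname{Span}G$ outside $G\cup(-G)$. Scale it so that $g+sb\notin G$ for all $s\le-1$. Take $\theta=1$, and choose $A$ with $Au=b$ and $\operatorname{Ker}(PA|_V)=\mathbb Ru$.

Then (5.2) gives $x=(1+s)u$ with $s>-1$, so $x\notin C$. Likewise (5.3) gives $z=su$ with $sb\in G$, so $z=0$.

*(c) $\dim V$ is odd and $G=\mathbb R_+g$.* Here $m$ is even and $\dim V\ge3$. Separating $u$ from $C\cap V$, we find a nonzero $\ell\in V$ that is nonnegative on $C\cap V$ and has $\langle\ell,u\rangle\le0$. The set $V_-=\{v\in V:\langle\ell,v\rangle<0\}$ is disjoint from $C$.

Suppose some $k\in V_-$ lies outside $\overline C$. Take $\theta=0$ and an invertible skew $A$ with $Ak=g$. Then (5.2) gives $x\in u+\mathbb R_+k$, a set disjoint from $C$. Also (5.3) gives $z\in\mathbb R_+k\cap\overline C=\{0\}$.

Otherwise every point of $V_-$ is missing. Then $V\subset\operatorname{Ker}S$ and $V\cap\ell^\perp\subset\overline C$. Replace $u$ by a point of $V_-$. This does not change $G$, since a member of $C^*$ vanishing at the new $u$ vanishes on $V$. Choose a nonzero $k\in V\cap\ell^\perp$. Take $\theta=1$, and choose $A$ with $Ak=0$ and $\operatorname{Ker}(PA|_V)=\mathbb Rk$. Now (5.2) gives $x\in u+\mathbb Rk\subset V_-$, and (5.3) gives $z\in\mathbb Rk\subset Y$. ∎

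**Theorem 5.2** *Let $K\subset\mathbb R^n$ be closed and solid, let $\varphi$ be copositive plus, and suppose $(K,\varphi)$ is a Lemke pair. Let $d$ be any zero.*

*(i) If $n\ge4$, then $K+\mathbb Rd$ is polyhedral.*

*(ii) If $n=3$, then all missing points of $K+\mathbb Rd$ lie in $\operatorname{Ker}S$.*

*Proof:* Let $C$ be the projection of $K$ onto $d^\perp$, so that $K+\mathbb Rd=C\oplus\mathbb Rd$. Since $Sd=0$, an operator on $d^\perp$ with form $\varphi|_{d^\perp}$ extends, by $Td=0$, to one with form $\varphi$. For $q\in d^\perp$, a point of $K$ is feasible (or a solution) exactly when its projection is feasible (or a solution) on $C$.

Theorem 5.1 therefore proves (ii). For $n\ge4$ it shows that $K+\mathbb Rd$ is closed at every zero.

Suppose (i) fails. Among the unit zeros $d$ for which $D=K+\mathbb Rd$ is not polyhedral, choose one that maximizes $\dim\operatorname{lin}D$. The dual $G=D^*$ is not polyhedral. By Lemma 2.2, there is $g\in G$ for which $\Gamma=G+\mathbb Rg$ is not closed. Put $F=\Gamma^*=D\cap g^\perp$, and choose
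$$q\in\overline\Gamma\setminus\Gamma,\qquad T=S+g\otimes d-d\otimes g.$$
Note that $q\in F^*\cap d^\perp$.

*The problem is unsolvable.* If $x$ is a solution and $y=Tx+q$, then $0\le\langle y,d\rangle=-\langle g,x\rangle$. Hence $x\in F$ and $y\in G$. Both terms in $\varphi(x)+\langle q,x\rangle=0$ are nonnegative, so $Sx=0$. Then $q=y-\langle d,x\rangle g\in\Gamma$, a contradiction.

*The problem is feasible.* It is enough to find $x\in F$ with $Sx+q\in\Gamma$, for then $x+td$ is feasible for large $t$. We apply Lemma 2.1 to $\Gamma-S(F)$. As $\varphi$ is copositive plus on $D$, the dual of this cone is
$$\{z\in F:-Sz\in F^*\}=F\cap\operatorname{Ker}S,$$
on which $q$ is nonnegative. Let $z\in F\cap\operatorname{Ker}S$ satisfy $\langle q,z\rangle=0$. We must show that $-z\in D$.

Suppose not. Choose $t$ with $z+td\in K$. Then $d'=z+(t+1)d$ is a zero, and $K+\mathbb Rd'=D+\mathbb Rz$ has a larger lineality space than $D$. By the choice of $d$, this cone is polyhedral, and so is its dual $G\cap z^\perp$. Consequently $(G\cap z^\perp)+\mathbb Rg$ is closed. Its dual is
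$$(D+\mathbb Rz)\cap g^\perp=F+\mathbb Rz,$$
on which $q$ is nonnegative. Thus $q\in(G\cap z^\perp)+\mathbb Rg\subset\Gamma$, again a contradiction.

We have produced a feasible, unsolvable problem with form $\varphi$, contrary to the hypothesis. ∎

## 6 A Characterization of Lemke Pairs in Finite Dimensional Spaces

**Theorem 6.1** *Let $K$ be a closed solid cone in $\mathbb R^n$ and let $\varphi(x)=\langle Sx,x\rangle$.*

*(a) Suppose $\varphi$ is copositive and $n\ne3$. Then $(K,\varphi)$ is a Lemke pair if and only if, at every zero $d$, we have $Sd=0$ and $K+\mathbb Rd$ is polyhedral.*

*(b) Suppose $\varphi$ is copositive and $n=3$. Then $(K,\varphi)$ is a Lemke pair if and only if, at every zero $d$, the operator $S$ annihilates $d$ and all missing points of $K+\mathbb Rd$.*

*(c) Suppose $\varphi$ is not copositive, $K$ is pointed, and $n\ge3$. Then $(K,\varphi)$ is a Lemke pair if and only if $\varphi\ge0$ on $\partial K$.*

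*Proof:* Parts (a) and (b) follow from Theorems 3.1, 4.2 and 5.2, since closed cones of dimension at most two are polyhedral. Necessity in (c) is Theorem 4.1.

For sufficiency in (c), let $\Omega$ be a component of $\{\varphi<0\}$ that meets $K$. It misses $\partial K$, so it lies in $K$. If $S$ had two negative eigenvalues, then $\{\varphi<0\}$ would be connected and symmetric about the origin, contradicting pointedness. Also $\Omega+\operatorname{Ker}S=\Omega$, so $\operatorname{Ker}S=\{0\}$.

Thus $S$ has one negative and $n-1$ positive eigenvalues. A change of variables $x=Bx'$, which replaces $(T,K,q)$ by $(B^*TB,B^{-1}K,B^*q)$, now puts us in the setting of Theorem 3.2 with $\overline\Omega=\Lambda$. ∎

**Corollary 6.2** *A closed cone of finite dimension at least four is polyhedral if and only if every feasible GLCP on it with a skew-symmetric operator is solvable. On a closed cone of dimension at most three, every such problem is solvable.*

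*Proof:* Work in the span of the cone, take $\varphi=0$ in Theorem 6.1, and use Lemma 2.2. ∎

**Corollary 6.3** *Let $K\subset\mathbb R^n$, $n\ge4$, be a proper cone with no face of dimension $n-1$. A copositive form gives a Lemke pair if and only if it is positive on $\partial K\setminus\{0\}$.*

*Proof:* Suppose $d\in\partial K$ and $K+\mathbb Rd$ is polyhedral. This cone has a facet, of the form $(K\cap g^\perp)+\mathbb Rd$ with $0\neq g\in K^*\cap d^\perp$. Then $K\cap g^\perp$ has dimension $n-1$, which is excluded. On the other hand, an interior zero $d$ has $K+\mathbb Rd=\mathbb R^n$, and $Sd=0$ by (F1). Apply Theorem 6.1(a). ∎

**Corollary 6.4** *Let $K\subset\mathbb R^n$, $n\ge4$, be proper. Consider the convex sets of operators that contain all skew operators and for whose members feasibility implies solvability on $K$. There is a largest such set. It consists of the operators whose forms satisfy the conditions in (a) or (c) of Theorem 6.1.*

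*Proof:* If $T$ belongs to such a set, so does $(T+A)/2$ for every skew $A$. Hence the form of $T$ gives a Lemke pair. It remains to show that if $\varphi_1$ and $\varphi_2$ give Lemke pairs, so does $\varphi=\varphi_1+\varphi_2$.

Both forms are nonnegative on $\partial K$. The claim is therefore immediate from Theorem 6.1 if $\varphi$ is not copositive, or if both summands are copositive.

Suppose $\varphi$ is copositive and $\varphi_1$ is not. A boundary zero $d$ of $\varphi$ is a zero of both summands. A hyperplane supporting $K$ at $d$ is tangent to the Lorentz cone of $\varphi_1$, so $S_1d\in-K^*\setminus\{0\}$. Likewise $S_2d\in-K^*$, this vector being $0$ if $\varphi_2$ is copositive. As $K^*$ is pointed, this contradicts (F1). So all zeros of $\varphi$ are interior, and (a) applies. ∎

**Remarks on Theorem 6.1**

(1) Corollary 6.3 applies to Lorentz cones of dimension at least four and to semidefinite cones of order at least three. On these cones, a copositive form that gives a Lemke pair is either strictly copositive, or positive semidefinite with a one-dimensional kernel meeting $\operatorname{int}K$.

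(2) For $K=\mathbb R^n_+$, the forms in (c) are those of the *almost copositive* matrices. Their inertia is classical; see Cottle, Habetler and Lemke [2] and Väliaho [13].

(3) The connection between non-closed sums of cones and unattained multipliers is familiar in conic programming; see Pataki [11]. Sec. 5 shows that this obstruction can be realized with the quadratic form fixed in advance.

## 7 Examples

**Example 1.** Closedness of $K+\mathbb Rd$ cannot replace polyhedrality in Theorem 6.1(a). Let
$$K=\{(t,a,b,c):t,a,c\ge0,\ 2ac\ge b^2\},\qquad\varphi=a^2+b^2+c^2.$$
This self-dual cone is the product of a ray with the cone of [5, Example 2]. The zeros are the positive multiples of $d=(1,0,0,0)$, and $K+\mathbb Rd$ is closed. The construction in Theorem 5.2 gives
$$T(t,a,b,c)=(-c,a,b,c+t),\qquad q=(0,0,1,0).$$
The feasible points are $x=(t,a,0,0)$ with $t,a>0$ and $2at\ge1$. Each has $\langle Tx+q,x\rangle=a^2>0$.

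Here $T+q\otimes q$ is invertible, so it maps $K$ onto a closed cone. In passing, this shows that self-adjointness cannot be removed from [5, Theorem 4.2], as Problem 1 of that paper asks.

**Example 2.** On $\mathbb R^n_+$, $n\ge3$, the form
$$\varphi(x)=\|x\|^2-\frac{1}{n-1}\Bigl(\sum_ix_i\Bigr)^2$$
is nonnegative on the boundary and negative at $(1,\dots,1)$. It therefore gives a Lemke pair without being copositive.

The restriction $n\ge3$ in Theorem 6.1(c) is needed, because $(\mathbb R^2_+,-\|x\|^2)$ is a Lemke pair. Up to exchanging coordinates, its operators are $Tx=(-x_1+bx_2,\,-bx_1-x_2)$ with $b\ge0$. Feasibility implies $q_2\ge0$ and $q_1+bq_2\ge0$, and then $(0,q_2)$ is a solution.

**Example 3.** Theorem 6.1(a) does not extend to thin cones in Hilbert space. In $\mathbb R\times\ell_2$, let
$$K=\Bigl\{(t,x):\sum_i|x_i|\le t\Bigr\},\qquad\varphi(t,x)=\|x\|_2^2.$$
The cone is closed and thin, and the form is weakly lower semicontinuous. The zeros are the positive multiples of $d=(1,0)$. The cone $K+\mathbb Rd=\mathbb R\times\ell_1$ is dense and is not even closed.

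Nevertheless $(K,\varphi)$ is a Lemke pair. If a feasible problem were unsolvable, (B) and the computation (3.1) would give $Tx_0+q\in K^*\cap d^\perp=\{0\}$ at a feasible point $x_0$. That point would be a solution.

## 8 Concluding Remarks and Open Problems

(4) Theorem 3.2 holds in Hilbert space. Example 3 shows that the condition for copositive forms must change there.

*Problem 1:* Which weakly lower semicontinuous forms give Lemke pairs on a thin cone?

(5) Pointedness enters Theorem 6.1 only in part (c). It cannot simply be dropped: on $K=\mathbb R^{n-1}\times\mathbb R_+$, a negative definite form gives a Lemke pair, since eliminating the free variables leaves a problem in one variable.

*Problem 2:* Determine the non-copositive forms that give Lemke pairs on cones containing lines.
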